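\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\def\RR{\mathbb R}
\def\QQ{\mathbb Q}
\def\ZZ{\mathbb Z}
\def\cG{\mathcal G}
\def\cF{\mathcal F}
\def\eps{\varepsilon}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\raf}[1]{(\ref{#1})}
\newcommand{\proof}{\noindent {\bf Proof}~~}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\Max{\textsc{Max}}
\def\Min{\textsc{Min}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\title{Solving Mean Payoff Stochastic Games with Few Random Positions Almost as Fast as Deterministic Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A BWR-game is a zero-sum mean payoff game on a digraph whose positions belong to a maximizer, a minimizer, or chance. Suppose that it has $n$ positions, $k$ of them random, $m$ arcs, integer rewards bounded by $U$, and probabilities with common denominator $D$. Boros, Elbassioni, Gurvich and Makino gave a $\poly(n,U,D^k)$ algorithm, and a polynomial algorithm of very high degree in $n$ was found in 2026. We reduce a BWR-game to $\poly(k,\log(nUD))$ deterministic games, whose sizes and rewards exceed the original ones by a factor of the same form. As a consequence, all values and optimal strategies can be found exactly in time $mn^2U\cdot\poly(k,\log(nUD))$. Up to the last factor, this is the bound of Comin and Rizzi for games with no random positions.
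\end{abstract}

\section{Introduction}
A \emph{BWR-game} $\cG$ is played by moving a token along the arcs of a digraph $G=(V,E)$ that has no dead ends. The positions are of three kinds, $V=V_B\cup V_W\cup V_R$. The next arc is selected by \Min\ at a black position and by \Max\ at a white one; we call these positions \emph{controlled}. At a random position $v$, the arc $(v,u)$ is drawn with a given probability $p(v,u)>0$. Each arc $e$ carries a reward $r(e)$. If the token traverses $e_1,e_2,\ldots$, then \Max\ receives from \Min\ the amount
$$
\liminf_{j\to\infty}\frac1j\sum_{i=1}^j\mathbb E[r(e_i)].
$$
The game has a value $\mu(v)$ from every initial position $v$, and each player has a pure stationary strategy that is optimal from all positions at once \cite{Gil57,LL69}. To \emph{solve} the game is to find $\mu$ and two such strategies. Below, all strategies are pure and stationary, and $\mu^{\sigma,\tau}\in\RR^V$ is the vector of payoffs when \Max\ plays $\sigma$ and \Min\ plays $\tau$.

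We write $n=|V|$, $m=|E|$ and $k=|V_R|$. The rewards are integers of absolute value at most $U\ge1$, and the probabilities have a common denominator $D$.

\medskip

Games with $k=0$ are called \emph{BW-games}. Gurvich, Karzanov and Khachiyan \cite{GKK88} solved them by finding potentials that bring the game to a canonical form. A series of pseudo-polynomial algorithms, including \cite{ZP96,BCDGR11}, led to the bound $O(mn^2U)$ of Comin and Rizzi \cite{CR17}.

For $k>0$, Boros, Elbassioni, Gurvich and Makino obtained the bound $(nDk)^{O(k)}U\operatorname{polylog}U$ in \cite{BEGM15}. Their later note \cite{BEGM16}, which is our starting point, uses convex programming and states the bound $\poly(n,U,D^k)$. Allamigeon, Gaubert, Katz and Skomra \cite{AGKS25} sharpened the estimates for fixed $k$ by value iteration. All these bounds are exponential in $k$.

In 2026, OpenAI gave a quasi-polynomial algorithm for the threshold problem \cite{OAI26a}, and then a polynomial algorithm for these games \cite{OAI26b}. The latter rests on a search for fixed points in the maximum norm; see also \cite{Fea26}. The search runs in dimension $n$, and its degree is very large. Its bound on the number of queries is $n^{60}$ times the number of bits of precision, and Comin \cite{Com26} lowered this exponent to $38.5$. With the faster searches of Hajiaghayi and Mittal, the operation counts derived in \cite{Com26} are $O(m+n^{58.7})$ for BW-games and $O(m+n^{41})$ even for parity games. Lu, Xiao and Fang \cite{LXF26} used the same search to solve BWR-games in $(n+m)^{O(2^k)}$ operations, independently of $U$ and $D$.

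Thus, for moderate rewards and few random positions, the bounds we know of are either exponential in $k$ or of very high degree in $n$.

\subsection*{Main result}

We show that both costs can be avoided. Put
$$K:=k+\log_2(nUD)+2 .$$
A \emph{canonical pair} of a BW-game consists of its values and a vector of potentials certifying them; the definition is in Section~\ref{s-pot}.

\begin{theorem}\label{t-main}
A BWR-game can be solved by a deterministic algorithm that takes $m\cdot\poly(K)$ time, apart from $\poly(K)$ calls to a subroutine that finds a canonical pair of a BW-game. Each of these BW-games consists of the controlled positions of $\cG$ with their arcs and of $O(k^3n)$ positions of out-degree one. Its rewards are integers of absolute value at most $U\cdot\poly(K)$.
\end{theorem}

\begin{corollary}\label{c-main}
A BWR-game can be solved in time $mn^2U\cdot\poly(k,\log(nUD))$.
\end{corollary}

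\begin{corollary}\label{c-mdp}
If $V_W=\emptyset$ or $V_B=\emptyset$, so that $\cG$ is a Markov decision process, then it can be solved by a Las Vegas algorithm in expected time $m\cdot\poly(k,\log(nUD))$.
\end{corollary}

Compared with \cite[Theorem 1]{BEGM16}, Corollary~\ref{c-main} replaces the polynomial in $D^k$ by a polynomial in $k$ and $\log D$. It also replaces the polynomial in $n$ and $U$ by $mn^2U$, up to logarithms. Compared with the polynomial algorithms, it moves the large exponent from $n$ to $K$. For example, if $k$ and $\log D$ are $n^{o(1)}$ and the rewards are bounded, the running time is $mn^{2+o(1)}$. Any faster method for canonical pairs of BW-games carries over in the same way.

The result has limits. The degree of $\poly(K)$ is inherited from \cite{OAI26b} and is large. Corollary~\ref{c-main} gains nothing over the polynomial algorithms when $k$ is comparable to $n$ or $U$ is exponential. We do not obtain a strongly polynomial algorithm.

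Time is measured in arithmetic operations and comparisons. All numbers have $\poly(K)$ bits, with the exception of at most $k$ averages formed in Section~\ref{s-exact}, the numbers used in compressing them, and the output values. These have polynomial length.

\medskip

The plan is to run the search of \cite{OAI26b} on the random positions only, and to treat the rest of the graph as a deterministic game with terminals. This division is familiar from simple stochastic games \cite{GH09,IJM12}, and terminals with trial values are also used in \cite{LXF26}. There are three obstacles.
\begin{itemize}
\item[(i)] The deterministic game is discounted, and its terminal values are long numbers. In Section~\ref{s-det} we solve its equations up to a small residual, using one undiscounted game with small integer rewards.
\item[(ii)] A vector with a small residual can be far from the exact solution, so the answers to different queries need not be consistent. In Section~\ref{s-search} we correct them as they arrive, and extract strategies from the whole list of queries.
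\item[(iii)] The values may have many more than $\poly(K)$ bits, so they cannot be found by rounding. Section~\ref{s-exact} deals with this by the preprocessing of Frank and Tardos \cite{FT87}.
\end{itemize}

\section{Potentials and canonical forms}\label{s-pot}
Let $\opt$ stand for $\max$ at a white position and for $\min$ at a black one. For a vector of \emph{potentials} $h\in\RR^V$ define
$$
(Th)(v)=\begin{cases}
\opt\{r(v,u)+h(u)\mid (v,u)\in E\}, & v\in V_B\cup V_W,\\[2pt]
\sum_{u\mid(v,u)\in E}p(v,u)\,(r(v,u)+h(u)), & v\in V_R.
\end{cases}
$$
In the notation of \cite{BEGM16}, $Th-h=M[r_x]$ for $x=-h$. The operator $T$ is monotone and commutes with adding a constant. Inequalities, maxima and minima of vectors are taken coordinatewise, a scalar is identified with a constant vector, and $\|\cdot\|$ is the maximum norm.

We call $(\mu,h)$ a \emph{canonical pair} of a BW-game if, at every position $v$,
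\begin{itemize}
\item[(C1)] $\mu(v)=\opt\{\mu(u)\mid (v,u)\in E\}$, and
\item[(C2)] $\opt\{r(v,u)-\mu(v)+h(u)-h(v)\mid (v,u)\in E,\ \mu(u)=\mu(v)\}=0$.
\end{itemize}
The canonical form of \cite{GKK88} provides such a pair, with $\mu$ the value vector. The level sets of $\mu$ are the \emph{classes}, and the expression in (C2) is the \emph{slack} of the arc. Condition (C2) depends only on the signs of the slacks. We assume that the subroutine in Theorem~\ref{t-main} returns numbers of logarithmic length, as the two subroutines below do.

\begin{fact}\label{f-gap}
Let $w$ be arc weights with $|w|\le W$, and suppose that two consecutive values of $h$ differ by more than $W+1$. Translate all values on one side of this gap so that its length becomes $W+1$. Then no expression $w(v,u)+h(u)-h(v)$ changes its sign.
\end{fact}
\proof
If the arc does not cross the gap, the expression is unchanged. Otherwise it has the sign of $h(u)-h(v)$, both before and after.
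\qed

The next lemma combines \cite{CR17} with the usual lifting of potentials, as in \cite{BCDGR11}.

\begin{lemma}\label{l-bw}
A canonical pair of a BW-game can be found in $O(mn^2U)$ time.
\end{lemma}
\proof
Compute the values within this time by \cite{CR17}; they satisfy (C1). Consider a class of value $a/b$, where $b\le n$. Let $T'$ be the operator of the game induced by this class, with integer rewards $w=br-a$. We need a fixed point of $T'$, since dividing it by $b$ gives (C2). A fixed point exists by \cite{GKK88}. After rounding it down and applying Fact~\ref{f-gap}, we get an integer fixed point $h^*$ with $\max h^*-\min h^*\le n(2bU+1)$.

Start with $h=0$. As long as some $v$ has $(T'h)(v)<h(v)$, decrease $h(v)$ by one. By monotonicity, $h\ge h^*-\max h^*$ throughout, so this phase ends, with $h\le T'h$. Next, as long as some $v$ has $(T'h)(v)>h(v)$, increase $h(v)$ by one. This preserves both $h\le T'h$ and $h\le h^*-\min h^*$, so it ends at a fixed point.

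Each coordinate changes $O(n^2U)$ times. If each position keeps count of its outgoing arcs of positive, zero and negative slack, a change at $v$ takes time proportional to the degree of $v$.
\qed

\begin{lemma}\label{l-one}
If only one player has choices, a canonical pair of a BW-game can be found in expected time $m\cdot\poly(\log(nU))$.
\end{lemma}
\proof
Let the player be \Min. The Las Vegas algorithm of \cite{BNW22} finds single-source shortest paths or a negative cycle in time linear in $m$ and polylogarithmic in $n$ and the integer lengths. By bisection and rounding, it gives the minimum cycle mean in each strong component. Propagating these means in reverse topological order gives $\mu$.

In a class of value $t$, the lengths $r-t$ have no negative cycle, and every position can reach a zero cycle inside the class. The set $Y$ of positions on zero cycles is found by computing a feasible potential and then the strong components of its tight arcs. Let $h(v)$ be the least length of a walk in the class from $v$ to $Y$. A shortest walk can always be taken nonempty, by appending a zero cycle. Hence (C2) holds.
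\qed

Corollaries~\ref{c-main} and~\ref{c-mdp} follow from Theorem~\ref{t-main} and these two lemmas. In proving the theorem we assume $k\ge1$. After adding a constant to all rewards and enlarging $U$ by a constant factor, we may also assume
\begin{equation}\label{e-range}
1\le r(e)\le U-1\qquad\text{for all }e\in E .
\end{equation}
From here to the end of Section~\ref{s-search}, the rewards on arcs leaving $V_R$ may be rational numbers in this range.

\begin{lemma}\label{l-disc}
Let $\lambda>0$, $\eta\ge0$ and $h\in\RR^V$, and let $\sigma$ and $\tau$ select arcs attaining the optimum in $Th$. Put $\eps=\eta+2\lambda nUD^k$.
\begin{itemize}
\item[(i)] If $Th\ge(1+\lambda)h-\eta$, then $\mu^{\sigma,\tau'}\ge\lambda h-\eps$ for all $\tau'$.
\item[(ii)] If $Th\le(1+\lambda)h+\eta$, then $\mu^{\sigma',\tau}\le\lambda h+\eps$ for all $\sigma'$.
\end{itemize}
\end{lemma}
\proof
We prove (i); part (ii) is symmetric. Let $P$ be the transition matrix of $(\sigma,\tau')$, let $\rho$ be its vector of expected one-step rewards, and let $g=\mu^{\sigma,\tau'}$.

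Choose a root in each recurrent class. From every position, some simple path of probability at least $D^{-k}$ leads to a root. So the expected time to hit a root is at most $nD^k$. Let $\beta(v)$ be the expected sum of $\rho-g$ before this time, starting from $v$. Then $\|\beta\|\le nUD^k$ and $\rho=g+(I-P)\beta$. At a root, this identity says that $\rho-g$ has expected sum zero over one return.

The matrix $Z=\lambda((1+\lambda)I-P)^{-1}$ is stochastic, and it satisfies $Zg=g$ and $Z(I-P)=\lambda(I-Z)$. Since $\rho+Ph\ge Th$, we have $((1+\lambda)I-P)h\le\rho+\eta$. Multiplying by $Z$ gives
$$\lambda h\le g+\lambda(I-Z)\beta+\eta\le g+\eps.$$
\qed

We use two more results. The first is due to OpenAI, and we quote it in the form proved in \cite[Lemma 4]{LXF26}.

\begin{theorem}[\cite{OAI26b}]\label{t-fix}
Let $f:[-1,1]^d\to[-1,1]^d$ be nonexpansive in the maximum norm, and let it be given by an oracle that evaluates it at dyadic points to any requested accuracy. A deterministic algorithm finds a dyadic point $x$ with $\|f(x)-x\|\le2^{-q}$ in $\poly(d,q)$ bit operations, including the lengths of all queries and answers.
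\end{theorem}

\begin{theorem}[\cite{FT87}]\label{t-ft}
Given $w\in\QQ^d$ and an integer $B\ge2$, one can find, in $\poly(d,\log B)$ arithmetic operations on numbers of polynomial length, a vector $\hat w\in\ZZ^d$ with $\|\hat w\|\le2^{4d^3}B^{d(d+2)}$ such that $\sgn(a^T\hat w)=\sgn(a^Tw)$ for all $a\in\ZZ^d$ with $\|a\|_1<B$.
\end{theorem}

\section{The deterministic games}\label{s-det}
By Lemma~\ref{l-disc}, our aim is to solve $Th=(1+\lambda)h$ approximately for a small $\lambda$. In this section the potentials of the random positions are prescribed, and we satisfy the remaining equations.

\begin{lemma}\label{l-ext}
Let $\lambda>0$ be rational with $\delta:=12knU\lambda<1/n^2$, and let $y\in[0,U/\lambda]^{V_R}$ be rational. With one call to the subroutine, on a BW-game of the form stated in Theorem~\ref{t-main}, we can find $h\in[0,U/\lambda]^V$ that agrees with $y$ on $V_R$ and satisfies
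\begin{equation}\label{e-res}
|(Th)(v)-(1+\lambda)h(v)|\le\delta\qquad\text{for all }v\in V_B\cup V_W .
\end{equation}
The remaining work is $m$ times a polynomial in $K$ and the bit lengths of $\lambda$ and $y$. The bit length of each $h(v)$ is bounded by such a polynomial.
\end{lemma}

The proof occupies the rest of the section. Let $\cF_j$ be the set of fractions in $[0,U]$ with denominator at most $j$. Distinct elements of $\cF_n$ differ by at least $1/n^2$. The mean reward of any simple cycle through controlled positions belongs to $\cF_n$.

\paragraph{Clusters.}
Put $\Gamma=6nU$. Sort the random positions by $y$, and cut the list wherever two consecutive entries differ by more than $2\Gamma$. We call the pieces \emph{clusters}. For a cluster $C$, put
$$
J_C=\Big[\min_{i\in C}y_i,\ \max_{i\in C}y_i\Big],\qquad I_C=J_C+[-\Gamma,\Gamma].
$$
The intervals $I_C$ are disjoint and have length at most $2k\Gamma=\delta/\lambda$. So $\lambda I_C$ contains at most one element of $\cF_n$. Let $t_C$ be this element if it exists, and otherwise let $t_C=\lambda y_i$ for some $i\in C$. In both cases $t_C\in[0,U]$ and $t_C/\lambda\in I_C$.

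\paragraph{Short substitutes for $t_C$ and $y$.}
Put $N=2kn$. If $t_C\in\cF_N$, let $\hat t_C=t_C$. Otherwise $t_C$ lies strictly between two consecutive elements $p/q<p'/q'$ of $\cF_N$, which are found by continued fractions. To the clusters whose $t_C$ lie in this gap we assign, in increasing order, the numbers
$$\hat t_C=\frac{p+jp'}{q+jq'},\qquad j=1,2,\ldots$$
These lie in the same gap. Thus the numbers $\hat t_C$ are distinct, are ordered as the intervals $I_C$, and satisfy
\begin{equation}\label{e-farey}
\sgn(a-\ell\hat t_C)=\sgn(a-\ell t_C)\qquad\text{for all }a,\ell\in\ZZ,\ |\ell|\le N .
\end{equation}
Let $b_C\le(k+1)N$ be the denominator of $\hat t_C$ in lowest terms. Let $s$ be the least prime that exceeds $k$ and divides no $b_C$. At most $k+k\log_2((k+1)N)$ primes are excluded, so $s\le\poly(K)$.

\begin{claim}\label{cl-y}
For each cluster $C$ we can compute integer multiples $\hat y_i$ of $1/(sb_C)$, for $i\in C$, such that $|\hat y_i|\le12knU$ and
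\begin{equation}\label{e-sign}
\sgn(\hat y_j-\hat y_i+a-\ell\hat t_C)=\sgn(y_j-y_i+a-\ell t_C)
\end{equation}
for all $i,j\in C$ and all $a,\ell\in\ZZ$ with $|\ell|\le n$.
\end{claim}
\proof
We drop the subscript $C$. For distinct $i,j\in C$, choose integers $a_{ij},\ell_{ij}$ with $|\ell_{ij}|\le n$ that minimize $a_{ij}-\ell_{ij}t$ subject to $y_i-y_j\le a_{ij}-\ell_{ij}t$. Put $e_{ij}=1$ if this inequality is strict, and $e_{ij}=0$ otherwise. Consider the difference constraints
\begin{equation}\label{e-diff}
\hat y_i-\hat y_j\le a_{ij}-\ell_{ij}\hat t-\frac{e_{ij}}{sb}.
\end{equation}
Along a simple cycle of pairs $(i,j)$, the sum of the numbers $a_{ij}-\ell_{ij}t$ is nonnegative, and it is positive if some $e_{ij}=1$. The cycle has at most $k$ pairs, so by \raf{e-farey} the same holds with $\hat t$ in place of $t$. A positive sum is then at least $1/b>k/(sb)$. Hence \raf{e-diff} has no negative cycle, and shortest paths give a solution in multiples of $1/(sb)$. Translate it so that one coordinate is zero.

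Now let $i\ne j$, $|\ell|\le n$ and $y_i-y_j\le a-\ell t$. By minimality,
$$y_i-y_j\le a_{ij}-\ell_{ij}t\le a-\ell t .$$
Both inequalities hold for $\hat y$ and $\hat t$ as well, and a strict one stays strict. For the first this follows from \raf{e-diff}, and for the second from \raf{e-farey}, as $|\ell-\ell_{ij}|\le N$. Exchanging $i$ and $j$ handles the opposite inequality. For $i=j$, \raf{e-sign} is a case of \raf{e-farey}.

Finally, \raf{e-sign} with $\ell=0$ gives $|\hat y_i-\hat y_j|\le2k\Gamma=12knU$.
\qed

\paragraph{The BW-game.}
Delete the arcs leaving $V_R$, and multiply the other rewards by $s$. For each cluster $C$, add a new cycle with $b_C$ arcs and total reward $sb_C\hat t_C$, and mark a position $o_C$ on it. Join each $i\in C$ to $o_C$ by a new path with $\ell_i$ arcs and total reward
$$A_i=s\hat y_i+\ell_i\,s\hat t_C ,\qquad 12kn\le\ell_i<12kn+b_C .$$
Here $\ell_i$ is chosen to make $A_i$ an integer. This is possible because $s\hat y_i$ is a multiple of $1/b_C$, while $s\hat t_C$ has denominator exactly $b_C$.

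On each new path and cycle, spread the total reward over the arcs in integers, as evenly as possible. All rewards then lie in $[-sU,2sU]$. There are $O(k^3n)$ new positions. These and the former random positions have out-degree one, so their owner is irrelevant.

Call the subroutine, divide its output by $s$, and denote the result by $(\hat\mu,\hat h)$. Conditions (C1) and (C2) along the new arcs give $\hat\mu(i)=\hat t_C$ and $\hat h(i)=\hat y_i+\hat h(o_C)$ for $i\in C$. Different clusters lie in different classes. Adding a constant to $\hat h$ on each class, we may therefore assume $\hat h(i)=\hat y_i$ for all $i\in V_R$.

\paragraph{Returning to the original data.}
Let $X=\{v\in V\mid\hat\mu(v)=\theta\}$ be nonempty. At each controlled position of $X$, fix an arc of zero slack with its head in $X$. Following these arcs, we reach either a random position or a cycle of controlled positions with mean reward $\theta$. So there are two possibilities.
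\begin{itemize}
\item We have $\theta=\hat t_C$ and $X\cap V_R=C$ for a cluster $C$. Then put $t_X=t_C$ and $J_X=J_C$.
\item We have $X\cap V_R=\emptyset$ and $\theta\in\cF_n$. Then put $t_X=\theta$ and $J_X=\{\theta/\lambda\}$.
\end{itemize}
In the second case $\theta/\lambda$ lies in no $I_C$, for otherwise $\theta=t_C=\hat t_C$. Also $1/(\lambda n^2)>\Gamma$. Therefore
\begin{equation}\label{e-sep}
\text{the intervals $J_X$ are more than $\Gamma$ apart, and are ordered as the numbers $\theta$.}
\end{equation}
The statement about the order uses \raf{e-farey} and the order of the numbers $\hat t_C$.

\begin{claim}\label{cl-back}
We can compute $h\in\QQ^X$ that agrees with $y$ on $X\cap V_R$, has all its values within $2nU$ of $J_X$, and satisfies, at every controlled $v\in X$,
\begin{equation}\label{e-class}
\opt\{r(v,u)-t_X+h(u)-h(v)\mid(v,u)\in E,\ u\in X\}=0 .
\end{equation}
\end{claim}
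\proof
We first ignore the requirement on the range. If $X\cap V_R=\emptyset$, translate $\hat h$ so that its minimum on $X$ is $\theta/\lambda$.

Suppose next that $X\cap V_R=C$ and $t_C\in\cF_n$. Then $\hat t_C=t_C$ has denominator $b\le n$, and the numbers $a-\ell t_C$ in \raf{e-sign} run through all multiples of $1/b$. Hence the map
$$\hat y_i+j/b\ \longmapsto\ y_i+j/b\qquad(i\in C,\ j\in\ZZ)$$
is well defined and strictly increasing. Linear interpolation extends it to an increasing function $\varphi:\RR\to\RR$ with $\varphi(x+1/b)=\varphi(x)+1/b$. Such a function commutes with maxima, with minima, and with adding $r(v,u)-t_C$. So $h=\varphi\circ\hat h$ satisfies \raf{e-class}, and it agrees with $y$ on $C$.

Suppose finally that $X\cap V_R=C$ and $t_C\notin\cF_n$. By \raf{e-farey}, $\hat t_C\notin\cF_n$, so the fixed arcs form no cycle. From each $v\in X$ they lead to some $i(v)\in C$ along a path with $\ell(v)<n$ arcs and total reward $a(v)$; the path is empty for $v\in C$. Thus $\hat h(v)=\hat y_{i(v)}+a(v)-\ell(v)\hat t_C$. Define
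$$h(v)=y_{i(v)}+a(v)-\ell(v)t_C .$$
The expression for an arc $(v,u)$ in \raf{e-class} is then of the form on the right of \raf{e-sign}, with $\ell=1+\ell(u)-\ell(v)\in[-n,n]$. So it has the same sign as the slack of this arc under $\hat h$, and \raf{e-class} follows from (C2).

In all three cases the endpoints of $J_X$ are values of $h$. Apply Fact~\ref{f-gap}, with $W=U$, to every long gap outside $J_X$, always moving the side that does not contain $J_X$. This preserves \raf{e-class} and the potentials of the random positions. Afterwards all values are within $n(U+1)\le2nU$ of $J_X$.
\qed

\noindent{\bf Proof of Lemma~\ref{l-ext}}~~
Combine the vectors of Claim~\ref{cl-back} into $h\in\QQ^V$. Let $v\in X$ be white, and let $(v,u)$ be an arc with $u\notin X$. By (C1), $\hat\mu(u)<\hat\mu(v)$. By \raf{e-sep}, $h(u)<h(v)-(\Gamma-4nU)=h(v)-2nU$, so $r(v,u)-t_X+h(u)-h(v)<0$. At a black position the inequality is reversed. Hence \raf{e-class} gives $(Th)(v)-h(v)=t_X$ at every controlled $v\in X$.

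Both $h(v)$ and $t_X/\lambda$ lie in $J_X+[-\Gamma,\Gamma]$, which has length at most $\delta/\lambda$. This proves \raf{e-res}.

If $\min h<0$, the minimum is attained at a controlled position $v$. There \raf{e-range} gives $(Th)(v)-(1+\lambda)h(v)>1$, contrary to \raf{e-res}. Likewise, $\max h>U/\lambda$ would make this difference less than $-1$ at a controlled position.

Outside the subroutine, the construction needs sorting, $O(k)$ continued fraction expansions, a scan of $2n+1$ values of $\ell$ for each pair $i,j$, shortest paths on at most $k$ nodes, and a constant number of passes through the BW-game. The bounds on the time and the bit lengths follow.
\qed

\section{Searching over the random positions}\label{s-search}

\begin{lemma}\label{l-apx}
Given a rational $\eps\in(0,1)$, we can find $\nu\in\QQ^V$ and strategies $\sigma,\tau$ such that
$$
\mu^{\sigma,\tau'}\ge\nu-\eps\quad\text{and}\quad\mu^{\sigma',\tau}\le\nu+\eps\qquad\text{for all }\sigma',\tau' .
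$$
In particular, $\|\nu-\mu\|\le\eps$. If $\eps$ and the rewards have $\poly(K)$ bits, this takes $\poly(K)$ applications of Lemma~\ref{l-ext} and $m\cdot\poly(K)$ time outside the subroutine.
\end{lemma}
\proof
Put
$$\lambda=\frac{\eps}{26kn^3UD^k},\qquad\delta=12knU\lambda,\qquad H=U/\lambda,\qquad S=\frac{1}{1+\lambda}\,T .$$
Then $\delta<1/n^2$ and $2\delta+2\lambda nUD^k\le\eps$. The operator $S$ is monotone and maps $[0,H]^V$ into itself. For a constant $c\ge0$ it satisfies
\begin{equation}\label{e-shift}
S(h-c)\ge Sh-c,\qquad S(h+c)\le Sh+c .
\end{equation}

Run the algorithm of Theorem~\ref{t-fix}, rescaled to the cube $[0,H]^{V_R}$, with tolerance $\delta$. We answer its queries $y^1,y^2,\ldots$ as follows, writing $d_{jl}=\|y^j-y^l\|$. Extend $y^j$ to $h^j$ by Lemma~\ref{l-ext}, and let $g^j$ be the restriction of $Sh^j$ to $V_R$. For $i\in V_R$, let $f^j_i$ be the point nearest to $g^j_i$ in the interval
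\begin{equation}\label{e-int}
\Big[\max_{l<j}\,(f^l_i-d_{jl}),\ \min_{l<j}\,(f^l_i+d_{jl})\Big],
\end{equation}
which is all of $\RR$ for $j=1$. The answer is $f^j$, rounded to the requested accuracy.

By induction and the triangle inequality, \raf{e-int} is nonempty and $\|f^j-f^l\|\le d_{jl}$ for all $l<j$. The left end of \raf{e-int} is at most $H$ and its right end is at least $0$, so $f^j$ lies in the cube. Hence every finite list of answers comes from a nonexpansive map of the cube into itself, namely the McShane extension \cite{McS34}
$$f_i(y)=\min\Big\{H,\ \min_l\,(f^l_i+\|y-y^l\|)\Big\}.$$
So the algorithm stops within its time bound, with some output $x$. Process $x$ as one more query, $y^J=x$. The algorithm is deterministic, so it has the same run on the extension of all $J$ answers. It follows that
\begin{equation}\label{e-last}
\|f^J-x\|\le\delta .
\end{equation}

Next, for every $j$,
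\begin{equation}\label{e-env}
\min_{l\le j}\,(g^l+d_{jl})\ \le\ f^j\ \le\ \max_{l\le j}\,(g^l-d_{jl}).
\end{equation}
Indeed, $f^j_i$ is at most the larger of $g^j_i$ and the left end of \raf{e-int}. The upper bound follows by induction and the triangle inequality, and the lower bound is symmetric.

Define two vectors in $\RR^V$ by
$$h^+=\max_{l\le J}\,(h^l-d_{Jl}),\qquad h^-=\min_{l\le J}\,(h^l+d_{Jl}).$$
Then $h^-\le h^J\le h^+$, and all three agree with $x$ on $V_R$. By monotonicity and \raf{e-shift},
$$Sh^+\ge\max_{l\le J}\,(Sh^l-d_{Jl}).$$
At a controlled position $v$, the right side is at least $h^+(v)-\delta$ by \raf{e-res}. At a random position $i$, it is at least $f^J_i\ge x_i-\delta$ by \raf{e-env} and \raf{e-last}. Thus $Sh^+\ge h^+-\delta$, and so $Th^+\ge(1+\lambda)h^+-2\delta$. In the same way, $Th^-\le(1+\lambda)h^-+2\delta$.

Let $\sigma$ attain the maxima in $Th^+$, let $\tau$ attain the minima in $Th^-$, and put $\nu=\lambda h^J$. Lemma~\ref{l-disc} with $\eta=2\delta$ gives the required inequalities.

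The search has dimension $k$ and needs $O(\log(H/\delta))=\poly(K)$ bits of precision. So $J$ and the lengths of the queries are $\poly(K)$. Each $f^j_i$ is some $g^l_i$ plus a signed sum of at most $J$ distances, and so has $\poly(K)$ bits.
\qed

\section{An exact algorithm}\label{s-exact}
It is not enough to take a small $\eps$ and round. A single random position may lead to many cycles of distinct prime lengths, and its value can then have more than $\sqrt n$ bits. We show that such long numbers enter the game through at most $k$ averages.

Let $\cG$ have integer rewards again. Apply Lemma~\ref{l-apx} with $\eps_1=1/(12n^2)$ to get $\nu$. Call a controlled position $u$ \emph{settled} if $|\nu(u)-\nu(i)|>2\eps_1$ for all $i\in V_R$. Then $\mu(u)$ is not the value of any random position. The optimal play from $u$ preserves the value along controlled moves, so it never meets $V_R$. Hence $\mu(u)$ is the unique element of $\cF_n$ within $\eps_1$ of $\nu(u)$, and we compute it by continued fractions. On the other hand,
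\begin{equation}\label{e-uns}
\text{an unsettled controlled $u$ has }|\mu(u)-\mu(i)|\le4\eps_1\text{ for some }i\in V_R .
\end{equation}

For each $i\in V_R$ that has settled successors, replace all arcs from $i$ to them by a single arc $(i,z_i)$, with the same total probability and reward $1$. Here $z_i$ is a new random position whose only arc is a loop with reward $c_i$. Denote the resulting game by $\cG(c)$, and the payoff vector of a pair of strategies $\pi$ in it by $\mu_c^\pi$. Let $c_i^*\in[1,U-1]$ be the average of $\mu(u)$ over the settled successors $u$ of $i$, with weights proportional to $p(i,u)$. Extend $\mu$ by $\mu(z_i)=c^*_i$.

\begin{lemma}\label{l-cut}
The value vector of $\cG(c^*)$ is $\mu$, and optimal strategies of $\cG(c^*)$ are optimal in $\cG$.
\end{lemma}
\proof
Call a strategy \emph{conserving} if each of its arcs joins positions with equal $\mu$. Let $\sigma$ be conserving and $\tau$ arbitrary. The value vector of $\cG$ satisfies (C1) at controlled positions and is the average of its successors at random ones. So the transition matrix $P$ of $(\sigma,\tau)$ satisfies $P\mu\ge\mu$ in both games.

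This has two consequences in either game. First, $\mu$ is constant on each recurrent class. Second, the payoff vector is at least $\mu$ everywhere if and only if it is at least $\mu$ on the recurrent classes; to see this, apply the Ces\`aro limit of the powers of $P$.

The ends of a replaced arc have different values, so no recurrent class in $\cG$ contains its tail. No recurrent class in $\cG(c^*)$ contains this tail either, since it leads to some $z_i$. Thus the two chains have the same recurrent classes, with the same payoffs, apart from the loops at the $z_i$, where the payoff equals $\mu(z_i)$. Consequently a conserving $\sigma$ guarantees $\mu$ in $\cG$ if and only if it does so in $\cG(c^*)$. The same holds for \Min.

Optimal strategies of $\cG$ are conserving, so $\mu$ is the value vector of $\cG(c^*)$. Then optimal strategies of $\cG(c^*)$ are conserving too, and hence are optimal in $\cG$.
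\qed

Put $Q_0=knD(2D)^k$ and $Q=Q_0^{2k+1}$, so that $\log Q\le\poly(K)$.

\begin{lemma}\label{l-den}
Let $\pi$ be a pair of strategies with $\|\mu^\pi_{c^*}-\mu\|\le\eps_1$. For each position $v$ there are nonnegative integers $\alpha_0$, $\alpha_i$ and $q$, with $1\le q\le Q$, $\alpha_0\le qU$ and $\sum_i\alpha_i\le q$, such that
$$\mu_c^\pi(v)=\frac{\alpha_0+\sum_i\alpha_ic_i}{q}\qquad\text{for all }c .$$
\end{lemma}
\proof
From a controlled position, $\pi$ leads either to a position of $V_R$ or to a controlled cycle with mean in $\cF_n$. So it suffices to consider $v\in V_R$.

A \emph{passage} from $i\in V_R$ is one random move together with the controlled moves that follow it. It ends in $V_R$ after at most $n$ moves, or at $z_i$, or in a controlled cycle. In the last case its first move goes to an unsettled position $u$, and the mean of the cycle is $\mu^\pi_{c^*}(u)$. By \raf{e-uns}, this mean is within $5\eps_1$ of $\mu(j)$ for some $j\in V_R$. Since $10\eps_1<1/n^2$, at most $k$ different means of controlled cycles arise from passages. Each has denominator at most $n\le Q_0$.

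Let $P'$ be the $k\times k$ substochastic matrix of passages that end in $V_R$. The matrix $D(I-P')$ is integral, with absolute row sums at most $2D$. So its minors have absolute value at most $(2D)^k$.

At most $k$ recurrent classes meet $V_R$. In each of them, the stationary distribution of $P'$ is proportional to a vector of such minors. The payoff of the class is the stationary expected reward of a passage divided by its stationary expected length. From each $i$ in the class, both expectations are multiples of $1/D$. Hence the payoff has denominator at most $k\cdot nD\cdot(2D)^k=Q_0$.

By Cramer's rule, the probabilities of ending in the various recurrent classes have a common denominator at most $(2D)^k\le Q_0$. The payoff at $v$ is the corresponding convex combination of the $c_i$ and of at most $2k$ fractions in $[0,U]$, each with denominator at most $Q_0$. The lemma follows.
\qed

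\noindent{\bf Proof of Theorem~\ref{t-main}}~~
Compute $c^*$ as above. Apply Theorem~\ref{t-ft} to $w=(1,c^*)$ with $B=100n^2UQ^2$. Let $\hat w_0$ be the first coordinate of $\hat w$, which is positive, and put $\hat c_i=\hat w_i/\hat w_0$. These numbers have $\poly(K)$ bits. Both $\hat c_i$ and $c_i^*$ compare in the same way with each multiple of $1/(48n^2)$ in $[0,U]$. Hence $\hat c_i\in[1,U-1]$ and $\|\hat c-c^*\|\le\eps_1/4$.

The game $\cG(\hat c)$ has at most $2n$ positions, at most $2k$ of them random. Apply Lemma~\ref{l-apx} to it with
$$\eps_2=\frac{\eps_1}{4Q^2\hat w_0},$$
and let $\sigma,\tau$ be the resulting strategies. We claim that they are optimal in $\cG(c^*)$.

Let $\tau'$ and $\sigma'$ be best responses in $\cG(c^*)$ to $\sigma$ and $\tau$, respectively, from all positions at once. They are used only in the analysis. Put $\Delta(c)=\mu_c^{\sigma',\tau}-\mu_c^{\sigma,\tau'}$. Then
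\begin{equation}\label{e-sand}
\mu_{c^*}^{\sigma,\tau'}\le\mu\le\mu_{c^*}^{\sigma',\tau}
\qquad\text{and}\qquad\Delta(\hat c)\le2\eps_2 .
\end{equation}
Payoffs are nonexpansive in $c$, so $\Delta(c^*)\le2\eps_2+\eps_1/2\le\eps_1$. Thus Lemma~\ref{l-den} applies to both $(\sigma,\tau')$ and $(\sigma',\tau)$. For each position $v$ it gives
$$\Delta(c)(v)=\frac{a^T(1,c)}{q},$$
where $a$ is an integer vector with $\|a\|_1\le Q^2(U+2)<B$, and $q$ is an integer with $1\le q\le Q^2$.

At $c=\hat c$, this number is a multiple of $1/(q\hat w_0)$, and by \raf{e-sand} it is less than $1/(q\hat w_0)$. So $a^T\hat w\le0$. Theorem~\ref{t-ft} then gives $a^Tw\le0$, that is, $\Delta(c^*)(v)\le0$. By \raf{e-sand}, both best responses yield exactly $\mu$. Therefore $\sigma$ and $\tau$ are optimal in $\cG(c^*)$, and by Lemma~\ref{l-cut} they are optimal in $\cG$.

The exact values are obtained by evaluating $(\sigma,\tau)$ in $\cG(c^*)$ as in the proof of Lemma~\ref{l-den}. This takes one pass through the graph and $\poly(k)$ further operations. Altogether we have used Lemma~\ref{l-apx} twice, with data of $\poly(K)$ bits, and Theorem~\ref{t-ft} once, in dimension at most $k+1$. The stated bounds follow.
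\qed

\end{document}
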